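\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Optimal feedback for the controlled Heston model\\ on the whole state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Heston model in which the variance of the asset is multiplied by a control with values in $[a,b]\subset(0,\infty)$. The terminal cost has a square integrable derivative. The running cost is locally bounded, continuous in the control, and has minimum zero at each price. For every correlation in $(-1,1)$, with no Feller condition, convexity or truncation, we prove that the differentiated dynamic programming equation has a unique weak solution. This solution is the price derivative of the value function, and it defines an optimal feedback whose closed loop system is well posed in law. For independent noises we find the sharp relation between the H\"older and convexity exponents of the running cost which guarantees an optimal control adapted to the noise.
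\end{abstract}

\section{Introduction}

Stochastic volatility models treat the variance of an asset as a second random process. They can therefore reproduce features of market data, such as persistent turbulent periods and the skew of implied volatilities, which a constant volatility cannot. In the Heston model \cite{Heston} the price $X$ and its variance $Y$ satisfy
\[
dX=\mu X\,dt+X\sqrt{Y}\,dW_1,\qquad dY=k(\theta-Y)\,dt+\sigma\sqrt Y\,dW_2,
\]
where $W_1,W_2$ are Brownian motions with correlation $\varrho$. The correlation produces the skew. Fitted parameters often violate the Feller condition $2k\theta\ge\sigma^2$, and then the variance reaches zero.

To describe the intervention of an agent such as a central bank, Barbu, Benazzoli and Di Persio \cite{BBD} replace $Y$ by $uY$ in the first equation, where $u$ is a control. Their idea, which we adopt, is to differentiate the dynamic programming equation with respect to the price, so that a monotone operator appears. Their main theorem \cite[Theorem 3.1]{BBD} gives a unique weak solution for independent noises and a convex running cost. It is set on a strip where the variance stays away from $0$ and $\infty$, with artificial Dirichlet data. Under the Feller condition and strict convexity they also obtain a martingale solution of the closed loop system. The truncated solution is not identified with the value function, and the optimality of the feedback is left open \cite[Remark 4.1]{BBD}.

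Later work in this direction constructs mild or distributional solutions by nonlinear semigroups in $L^1$, see \cite{BBD2,Barbu19}. The same dynamics, with correlation and no running cost, were studied as an uncertain volatility model by Fouque and Ning \cite{FN}, who impose the Feller condition and assume that the value function is smooth. The general theory covers only part of the problem. Compactness methods, see, e.g., \cite{ENJ}, give optimal Markov controls under a convexity condition. That condition fails whenever $\varrho\neq0$, because the covariance contains both $u$ and $\sqrt u$. Neither these methods nor the theory of nondegenerate Bellman equations \cite{Krylov} show that a discontinuous feedback determines the law of the state. For measurable uniformly elliptic coefficients, uniqueness in law holds in dimension one \cite{SV} and can fail in dimension three \cite{Nad}. The planar time dependent results in \cite{SV,DK,Krylov19} need a regular trace of the diffusion matrix, which we do not have.

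The aim of this paper is to solve the untruncated problem. We allow every $\varrho\in(-1,1)$ and all $k,\theta,\sigma>0$. As in \cite{BBD}, the control ranges in a compact interval of $(0,\infty)$, the terminal cost has a square integrable derivative, and the running cost has minimum zero at each price. Apart from this, the running cost need only be Borel, locally bounded and continuous in the control. We solve the differentiated equation on the whole quadrant and identify its solution with the derivative of the value function (Theorem \ref{thm:main}). The resulting feedback is optimal from every initial state (Theorem \ref{thm:opt}), and the closed loop system is well posed in law, as it is in fact for every Borel feedback (Theorem \ref{thm:wp}).

We then ask whether the optimal control is adapted to the Brownian filtration, as required in \cite{BBD}. Let $\varrho=0$, and let the derivative of the running cost in the control be locally $\kappa$-H\"older in the price and increasing of order $r$ in the control, where $0<\kappa\le1\le r$. The answer is yes if $r\le2\kappa$ (Theorem \ref{thm:strong}). For every $r>2\kappa$ there is a counterexample, and there is also one with a smooth strictly convex cost (Theorem \ref{thm:counter}).

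The main tool is the tail distribution function of the price given the variance. Under every control it belongs, at positive times, to the energy space of the differentiated equation. It can therefore serve as a test function, and this replaces It\^o's formula in the verification argument. The energy space carries a Gamma weight, as in the linear theory of the Heston operator \cite{DF}. Distribution functions were recently used by Mustapha \cite{Mus} to prove uniqueness for calibrated models with an independent bounded variance. Our pathwise argument combines Le Gall's local time method \cite{LeGall} with maximal functions and density bounds, in the manner of \cite{CJ}. The counterexamples adapt Barlow's equation \cite{Barlow}, whose relevance to volatility control is known, see, e.g., \cite{WZ}.

Section \ref{sec:model} sets up the problem and treats arbitrary feedbacks. Section \ref{sec:dpe} is devoted to the dynamic programming equation, and Section \ref{sec:feedback} to the optimal controller.

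\section{The controlled Heston model}\label{sec:model}

Fix $\mu\in\R$, $k,\theta,\sigma,T>0$, $0<a<b$ and $\varrho\in(-1,1)$. Put $Q=(0,\infty)^2$ and $Q_0=(0,\infty)\times[0,\infty)$. Starting at a time $t_0\in[0,T)$ from a point of $Q_0$, consider
\begin{equation}\label{sys}
\begin{cases}
dX=\mu X\,dt+X\sqrt{uY}\,dW_1,\\
dY=k(\theta-Y)\,dt+\sigma\sqrt Y\,dW_2,
\end{cases}
\qquad d\langle W_1,W_2\rangle=\varrho\,dt .
\end{equation}
An admissible control consists of a filtered probability space satisfying the usual conditions, a Brownian pair $W=(W_1,W_2)$ for this filtration, and a progressively measurable process $u$ with values in $[a,b]$. We denote by $\U$ the class of these controls, and by $\U_0$ the subclass in which the filtration is generated by the increments of $W$ after $t_0$. The second equation has a unique nonnegative strong solution \cite{YW}, and $X$ is then a stochastic exponential. The cost is
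\[
J(u)=\E\int_{t_0}^T X_t^2f(X_t,u_t)\,dt+\E g(X_T).
\]
The following hypothesis is in force throughout.
\begin{enumerate}
\item[(i)] The function $f\colon(0,\infty)\times[a,b]\to\R$ is Borel, locally bounded and continuous in $u$, and $\min_uf(x,u)=0$ for every $x$. Moreover $g(x)=g(0)+\int_0^xg'(\xi)\,d\xi$ with $g'\in L^2(0,\infty)$.
\end{enumerate}
Subtracting a constant, we take $g(0)=0$. We study two problems, the second being that of \cite{BBD}.
\begin{description}
\item[(P)] Minimize $J$ over $\U$.
\item[(P$_0$)] Minimize $J$ over $\U_0$.
\end{description}

We work with the discounted price $S_t=e^{-\mu t}X_t$ and write $(x_0,y_0)=(S_{t_0},Y_{t_0})$. Then $dS=S\sqrt{uY}\,dW_1$ and
\[
J(u)=\E\int_{t_0}^T\ell(t,S_t,u_t)\,dt+\E\tilde g(S_T),
\]
where $\ell(t,x,u)=e^{2\mu t}x^2f(e^{\mu t}x,u)$ and $\tilde g(x)=g(e^{\mu T}x)$. Since $S$ is a positive local martingale, $\E S_t\le x_0$. Hence $\E|S_t-x_0|\le2\E(x_0-S_t)^+\le2x_0\E|\log(S_t/x_0)|$, which gives, for every control,
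\begin{equation}\label{omega}
\E|S_t-x_0|\le\omega(t):=x_0\big(2\sqrt{I}+I\big),\qquad I=b(y_0+\theta)(t-t_0).
\end{equation}

A \emph{feedback} is a Borel function $\phi\colon[0,T]\times Q_0\to[a,b]$. Its closed loop system is
\begin{equation}\label{cl}
dS=S\sqrt{\phi(t,S,Y)Y}\,dW_1,\qquad dY=k(\theta-Y)\,dt+\sigma\sqrt Y\,dW_2 .
\end{equation}
A martingale solution of \eqref{cl} is the state of an admissible control for which $u_t=\phi(t,S_t,Y_t)$.

\begin{theorem}\label{thm:wp}
Let $|\varrho|<1$. For every feedback $\phi$ and every $(t_0,x_0,y_0)\in[0,T)\times Q_0$, system \eqref{cl} has a martingale solution. It is unique in law and is a Markov process.
\end{theorem}

The proof needs some notation and an estimate which will be used in all later sections. Set
\[
Lz=\tfrac12\sigma^2yz_{yy}+k(\theta-y)z_y,\qquad
B^uz=\tfrac12ux^2y\,z_x+\varrho\sigma\sqrt u\,xy\,z_y .
\]
The generator of $(S,Y)$ is $\Psi\mapsto L\Psi+B^u\Psi_x$. Let $\alpha=2k\theta/\sigma^2$ and $\beta=2k/\sigma^2$, and let $\pi$ be the probability measure on $(0,\infty)$ proportional to $y^{\alpha-1}e^{-\beta y}dy$. It is invariant for $Y$. The transition density of $Y$ with respect to $\pi$ is (see \cite{CIR})
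\[
q_t(y_0,y)=\frac{1}{(1-\lambda)^{\alpha}}\exp\Big(-\frac{\beta\lambda(y_0+y)}{1-\lambda}\Big)
\sum_{j\ge0}\frac1{j!\,(\alpha)_j}\Big(\frac{\beta^2\lambda y_0y}{(1-\lambda)^2}\Big)^j,
\]
where $\lambda=e^{-kt}$ and $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$. Since $\sum_jz^j/(j!(\alpha)_j)\le Ce^{C\sqrt z}$,
\begin{equation}\label{q}
\sup_{y>0}\,(1+y)^2q_t(y_0,y)<\infty,\quad\text{locally uniformly in }t>0,\ y_0\ge0 .
\end{equation}

Let $m=dx\otimes\pi$ and $H=L^2(Q,m)$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$. Define
\[
V=\Big\{z\in H\cap H^1_{\rm loc}(Q):\ |z|_V^2:=\int_Qy\,(x^2z_x^2+z_y^2)\,dm<\infty\Big\},
\]
with $\|z\|_V^2=\|z\|^2+|z|_V^2$. No boundary condition is imposed. Let $\mathcal D$ consist of the smooth functions on $Q_0$ which vanish for $x$ outside a compact subset of $(0,\infty)$ and whose derivatives of all orders grow at most polynomially in $y$.

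The space $\mathcal D$ is dense in $V$. Indeed, multiplying first by cutoffs $\chi(y/n)$ and then by $\chi(n^{-1}\log x)$, we may assume that $z\in V$ has compact support in $Q_0$. As $y^\alpha$ is increasing, the gradients of $z(x,y+h)$ converge in $L^2(y^\alpha dxdy)$ when $h\downarrow0$. Each translate can be mollified, again with convergence of the gradients in this space. In both steps convergence in $H$ follows from Hardy's inequality $\int z^2y^{\alpha-1}dy\le4\alpha^{-2}\int z_y^2\,y^{\alpha+1}dy$. Integration by parts and density now give
\begin{equation}\label{ibp}
(z,L\psi)=-\frac{\sigma^2}2\int_Qyz_y\psi_y\,dm,\qquad z\in V,\ \psi\in\mathcal D .
\end{equation}

Let $\W(s,T)=\{z\in L^2(s,T;V):z'\in L^2(s,T;V^*)\}\subset C([s,T];H)$, where $z'=dz/dt$. In this space the usual rules
\begin{equation}\label{rules}
\frac d{dt}(z,\bar z)=\langle z',\bar z\rangle+\langle\bar z',z\rangle,\qquad
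\frac d{dt}\int_Qj(z)\,dm=\langle z',j'(z)\rangle
\end{equation}
follow by mollification in time. Here $j\in C^2(\R)$, $j(0)=j'(0)=0$ and $j''$ is bounded. Finally, with $c_0=\frac12(1-|\varrho|)\min(a,\sigma^2)>0$,
\begin{equation}\label{coer}
\tfrac12\bar u\xi^2+\varrho\sigma\bar s\,\xi\eta+\tfrac12\sigma^2\eta^2\ge c_0(\xi^2+\eta^2)
\qquad\text{if }\bar u\ge a,\ \bar s^2\le\bar u .
\end{equation}

\begin{lemma}\label{lem:F}
For $u\in\U$ put $F(t,x,y)=q_{t-t_0}(y_0,y)\,\PP(S_t>x\mid Y_t=y)$. For every $s\in(t_0,T)$ we have $F\in\W(s,T)$, and $\int_s^T|F|_V^2\,dt$ is bounded independently of $u$. For a.e.\ $t$ the law of $(S_t,Y_t)$ is $-F_x(t)\,m$, and
\begin{equation}\label{FP}
\langle F'(t),\psi\rangle=-\frac{\sigma^2}2\int_QyF_y\psi_y\,dm+\E\big[B^{u_t}\psi(S_t,Y_t)\big],\qquad\psi\in V.
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le F\le q_{t-t_0}(y_0,\cdot)$ and $\int F\,dm=\E S_t\le x_0$. By \eqref{q}, $\|(1+y)F(t)\|$ is bounded on $[s,T]$, independently of $u$. By Fubini's theorem,
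\begin{equation}\label{pair}
(F(t),\psi)=\E\int_0^{S_t}\psi(\xi,Y_t)\,d\xi,\qquad\psi\in H .
\end{equation}
For $\psi\in\mathcal D$ apply It\^o's formula to $\int_0^x\psi(\xi,y)\,d\xi$. The stochastic integrals are martingales because $Y$ has all moments. Thus
\begin{equation}\label{ito}
\frac d{dt}(F,\psi)=(F,L\psi)+\E\big[B^{u_t}\psi(S_t,Y_t)\big],\qquad\psi\in\mathcal D .
\end{equation}
Suppose we know that $F\in L^2(s,T;V)$. Then \eqref{pair} shows that $-F_x\,m$ is the law of $(S_t,Y_t)$, so $\E|B^{u_t}\psi(S_t,Y_t)|\le C|F|_V|\psi|_V$. By \eqref{ibp}, \eqref{ito} and density, $F\in\W(s,T)$ and \eqref{FP} holds. It remains to prove the bound in $L^2(s,T;V)$.

Let $0<\e<1$, and let $\Xi$ be an independent random variable with a smooth density $\chi$ supported in $(-\e,\e)$. Define $F^\e$ as $F$, with $S^\e=e^\Xi S$ in place of $S$. The process $S^\e$ solves the same equation with the same control, so \eqref{ito} holds for $F^\e$ and $S^\e$. For $i=0,1,2$ the measure $\E[u_t^{i/2};(S^\e_t,Y_t)\in\cdot\,]$ has the $m$-density
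\[
n_i(t,x,y)=x^{-1}q_{t-t_0}(y_0,y)\,\E\big[u_t^{i/2}\chi(\log(x/S_t))\mid Y_t=y\big].
\]
Consequently $|xn_i|+|(x^2n_i)_x|\le C_\e F(t,x/e,y)$. Since $F^\e_x=-n_0$, the functions
\[
\sqrt y\,xF^\e_x,\qquad h_0=-\tfrac12y(x^2n_2)_x,\qquad h_1=\varrho\sigma\sqrt y\,xn_1
\]
belong to $L^\infty(s,T;H)$. Integration by parts in $x$ turns \eqref{ito} into
\[
\frac d{dt}(F^\e,\psi)=(F^\e,L\psi)+(h_0,\psi)+(h_1,\sqrt y\,\psi_y).
\]
Let $H_N\subset H$ be the closed subspace of polynomials in $y$ of degree at most $N$ with coefficients in $L^2(dx)$. The operators $L\colon H_N\to H_N$ and $\sqrt y\,\partial_y\colon H_N\to H$ are bounded, so the last identity extends to $\psi\in H_N$. The orthogonal projection $z_N$ of $F^\e$ on $H_N$ is therefore Lipschitz in time, and
\[
\frac12\frac d{dt}\|z_N\|^2+\frac{\sigma^2}2\|\sqrt y\,\partial_yz_N\|^2=(h_0,z_N)+(h_1,\sqrt y\,\partial_yz_N).
\]
Hence $\sqrt y\,\partial_yz_N$ is bounded in $L^2(s,T;H)$. Polynomials are dense in $L^2(\pi)$, so $z_N\to F^\e$, and we obtain $F^\e\in L^2(s,T;V)$.

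By the first paragraph, \eqref{FP} holds for $F^\e$ and $S^\e$, and we may take $\psi=F^\e$. We have $n_2=\bar un_0$ and $n_1=\bar sn_0$, where $\bar u\ge a$ and, by the Cauchy--Schwarz inequality, $\bar s^2\le\bar u$. Thus \eqref{coer} yields
\[
\frac12\frac d{dt}\|F^\e\|^2=-\int_Qy\Big(\frac{\bar u}2(xF_x^\e)^2+\varrho\sigma\bar s\,xF^\e_xF^\e_y+\frac{\sigma^2}2(F^\e_y)^2\Big)dm\le-c_0|F^\e|_V^2 .
\]
It follows that $2c_0\int_s^T|F^\e|_V^2dt\le\|F^\e(s)\|^2\le e\,x_0\sup_yq_{s-t_0}(y_0,y)$. As $\e\to0$, the functions $F^\e(t,x,y)=\E F(t,e^{-\Xi}x,y)$ converge to $F$ in $L^2(s,T;H)$, and the bound passes to the limit.
\end{proof}

In particular, for each compact $R\subset(t_0,T)\times Q$ there is $C_R$, independent of the control, such that for all Borel $h\ge0$
\begin{equation}\label{kry}
\E\int_{t_0}^T(h\one_R)(t,S_t,Y_t)\,dt\le C_R\|h\|_{L^2(R)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
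For existence we follow \cite[Section 2.6]{Krylov}, using \eqref{kry}. Take smooth feedbacks $\phi_n\to\phi$ a.e., and let $Z^n=(S^n,Y^n)$ be the corresponding strong solutions, with noise $W^n$. Moment bounds for $Y$ show that the laws of $(\log S^n,Y^n,W^n)$ are tight. By Skorokhod's theorem we may assume that these processes converge uniformly, almost surely, to $(\log S,Y,W)$. The limit $Z=(S,Y)$ satisfies \eqref{kry}, as one sees by considering continuous $h$ first. Also $Z_t\in Q$ a.s.\ for $t>t_0$. Omitting the time argument, we have
\[
|\phi_n(Z^n)-\phi(Z)|\le|\phi_n-\phi_i|(Z^n)+|\phi_i(Z^n)-\phi_i(Z)|+|\phi_i-\phi|(Z).
\]
Apply \eqref{kry} to the first and last terms, let $n\to\infty$ and then $i\to\infty$, and let $R$ exhaust $(t_0,T)\times Q$. This shows that $\phi_n(t,Z^n_t)\to\phi(t,Z_t)$ in $dt\otimes\PP$-measure. The stochastic integrals therefore converge in probability, and $Z$ solves \eqref{cl} in the filtration generated by $(Z,W)$.

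For uniqueness, let $F,\bar F$ correspond to two solutions, and put $D=F-\bar F$. By Lemma \ref{lem:F},
\[
\langle D',\psi\rangle=-\int_Q\Big(\frac{\sigma^2}2yD_y\psi_y+D_x\,B^\phi\psi\Big)dm .
\]
Take $j(z)=\sqrt{1+z^2}-1$ in \eqref{rules}. Since $j''\ge0$, \eqref{coer} shows that $\int j(D(t))\,dm$ is nonincreasing. The $L^1(m)$ distance from $F(s)$ to $q_{s-t_0}(y_0,y)\one_{\{x<x_0\}}$ equals $\E|S_s-x_0|$, and similarly for $\bar F$. So for $t_0<s<t$,
\[
\int_Qj(D(t))\,dm\le\|D(s)\|_{L^1(m)}\le2\omega(s).
\]
Letting $s\downarrow t_0$ gives $D(t)=0$. Thus the law of $(S_t,Y_t)$ is uniquely determined for every $t$ and every initial datum. By \cite[Section 6.2]{SV}, applied to $(\log S,Y)$, this implies uniqueness in law and the Markov property.
\end{proof}

\begin{remark}
The theorem can fail for $\varrho=1$. Suppose $u_0=4k^2/\sigma^2\in[a,b]$, and let $U_t=\log S_t-\sigma^{-1}\sqrt{u_0}\,(Y_t-k\theta t)$. Then
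\[
dU=(\sqrt u-\sqrt{u_0})\sqrt Y\,dW_1-\tfrac12(u-u_0)Y\,dt .
\]
Let the feedback be $u_0$ where $U\ne U_{t_0}$, and a different constant where $U=U_{t_0}$. For any solution the occupation formula gives $U_t\ne U_{t_0}$ for a.e.\ $t$. But then $u=u_0$ a.e.\ and $U$ is constant. So there is no solution.
\end{remark}

\section{The dynamic programming equation on the quadrant}\label{sec:dpe}

Let $v(t_0,x_0,y_0)=\inf_{\U}J$ be the value function of (P), with $v(T,x,y)=\tilde g(x)$. For a function $z$ of $(x,y)$ write
\[
G_t[z]=\min_{u\in[a,b]}\{B^uz+\ell(t,x,u)\}.
\]
The dynamic programming equation is
\begin{equation}\label{hjb}
\partial_tv+Lv+G_t[v_x]=0,\qquad v(T)=\tilde g .
\end{equation}
Following \cite{BBD}, we differentiate it in $x$. For $p=v_x$ this gives
\begin{equation}\label{p}
\partial_tp+Lp+(G_t[p])_x=0\quad\text{in }(0,T)\times Q,\qquad p(T)=\tilde g' .
\end{equation}
When $\varrho=0$ these are the equations of \cite[Section 3]{BBD} before truncation, written in the discounted variable.

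\begin{definition}
A weak solution of \eqref{p} is a function $p\in\W(0,T)$ such that $p(T)=\tilde g'$ and $p'(t)=A(t)p(t)$ for a.e.\ $t$, where
\[
\langle A(t)z,\psi\rangle=\int_Q\Big(\frac{\sigma^2}2yz_y\psi_y+G_t[z]\,\psi_x\Big)dm,\qquad z,\psi\in V .
\]
\end{definition}

Given a weak solution, fix finite Borel versions of $p_x,p_y$ on $[0,T]\times Q_0$ and put
\[
\Delta(t,x,y,u)=B^up+\ell(t,x,u)-G_t[p]\ \ge0 .
\]
By \eqref{kry}, the choice of versions does not affect integrals along a controlled path. The functions $\Delta$ and $\ell$ are Borel and continuous in $u$. By measurable selection there are feedbacks $\phi^*$ and $\phi^0$ with
\begin{equation}\label{sel}
\Delta(t,x,y,\phi^*(t,x,y))=0,\qquad\ell(t,x,\phi^0(t,x,y))=0 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm(i)} and $|\varrho|<1$. Then \eqref{p} has a unique weak solution $p$. The value function is continuous on $[0,T]\times Q_0$, and for each $t$ and a.e.\ $y$,
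\begin{equation}\label{ident}
v(t,x,y)=\int_0^xp(t,\xi,y)\,d\xi\qquad\text{for all }x>0 .
\end{equation}
For every initial datum, every $u\in\U$ and every $t\in(t_0,T]$,
\begin{equation}\label{gap}
\E\Big[v(t,S_t,Y_t)+\int_{t_0}^t\ell(s,S_s,u_s)\,ds\Big]=v(t_0,x_0,y_0)+\E\int_{t_0}^t\Delta(s,S_s,Y_s,u_s)\,ds,
\end{equation}
where both sides may be $+\infty$.
\end{theorem}

\begin{proof}
\emph{Existence and uniqueness.} The difference $G_t[z]-G_t[\bar z]$ lies between the minimum and the maximum of $B^u(z-\bar z)$ over $u$. So at each point
\begin{equation}\label{mean}
G_t[z]-G_t[\bar z]=B^u(z-\bar z)\quad\text{for some }u\in[a,b].
\end{equation}
Also $G_t[0]=0$ by (i), so $A(t)0=0$. From \eqref{mean} and \eqref{coer},
\[
\|A(t)z-A(t)\bar z\|_{V^*}\le C|z-\bar z|_V,\qquad
\langle A(t)z-A(t)\bar z,z-\bar z\rangle\ge c_0|z-\bar z|_V^2 .
\]
Thus $A(t)$ is measurable in $t$, continuous, monotone and of linear growth, and $\langle A(t)z,z\rangle\ge c_0\|z\|_V^2-c_0\|z\|^2$. Under these conditions Lions' theorem \cite[Chapter 2, Section 1]{Lions}, applied after reversing time, gives a unique solution in $\W(0,T)$ for each terminal datum in $H$. The datum $\tilde g'$ lies in $H$ because $\pi$ is a probability measure. By monotonicity, two solutions satisfy $\|p(t)-\bar p(t)\|\le\|p(T)-\bar p(T)\|$.

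\emph{Duality.} Let $\varphi$ denote the right side of \eqref{ident}. Take $u\in\U$ and $F$ as in Lemma \ref{lem:F}. By \eqref{pair}, $(F(t),p(t))=\E\varphi(t,S_t,Y_t)$. In the product rule \eqref{rules} the terms containing $F_yp_y$ cancel, and we are left with
\[
\frac d{dt}(F,p)=\E\big[(B^{u_t}p-G_t[p])(t,S_t,Y_t)\big].
\]
The expectation of the absolute value is at most $C|F|_V|p|_V$, which is integrable away from $t_0$. Integrating and adding the running cost, we get for $t_0<s\le t\le T$
\begin{equation}\label{dual}
\E\Big[\varphi(t,S_t,Y_t)+\int_s^t\ell\Big]=\E\Big[\varphi(s,S_s,Y_s)+\int_s^t\Delta\Big].
\end{equation}

\emph{Identification when $|\tilde g'|\le K$.} In \eqref{rules} take a convex $j\ge0$ which vanishes exactly on $[-K,K]$. By \eqref{mean} and \eqref{coer}, $\langle A(t)p,j'(p)\rangle\ge0$. So $\int j(p(t))\,dm$ is nondecreasing. It vanishes at $T$, hence $|p|\le K$, and $\varphi$ is $K$-Lipschitz in $x$.

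By \eqref{dual} with $t=T$, every control satisfies $J(u)\ge\E\varphi(s,S_s,Y_s)$. Equality holds for the feedback equal to $\phi^0$ before time $s$ and to $\phi^*$ afterwards, which is admissible by Theorem \ref{thm:wp}. In view of \eqref{omega}, this gives
\begin{equation}\label{approx}
\Big|v(t_0,x_0,y_0)-\int\varphi(s,x_0,y)\,q_{s-t_0}(y_0,y)\,\pi(dy)\Big|\le K\omega(s),\qquad t_0<s\le T .
\end{equation}
For fixed $s$, the integral is continuous in $(t_0,x_0,y_0)\in[0,s)\times Q_0$. For $s=T$ it equals $\tilde g(x_0)$. The right side tends to zero with $s-t_0$, locally uniformly in $(x_0,y_0)$. Hence $v$ is continuous on $[0,T]\times Q_0$.

Next, $s\mapsto\varphi(s,x_0,\cdot)$ is continuous in $L^2(\pi)$, and the transition semigroup of $Y$ is a strongly continuous contraction semigroup on this space. As $s\downarrow t_0$, the integral in \eqref{approx} therefore converges in $L^2(\pi(dy_0))$ to $\varphi(t_0,x_0,\cdot)$. This proves \eqref{ident}, the exceptional set being independent of $x$ by continuity in $x$.

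\emph{The general case.} Let $\tilde g_n'$ be $\tilde g'$ truncated at $\pm n$, with $\tilde g_n(0)=0$, and let $\e_n=\|\tilde g'-\tilde g'_n\|\to0$. Then $|\tilde g-\tilde g_n|\le\e_n\sqrt x$. Since $\E\sqrt{S_T}\le\sqrt{x_0}$, the value functions satisfy $|v-v_n|\le\e_n\sqrt x$. The weak solutions satisfy $\|p(t)-p_n(t)\|\le\e_n$. So continuity and \eqref{ident} pass to the limit.

Finally, $|v|\le\|\tilde g'\|\sqrt x$, by $\ell\ge0$ and by comparison with $\phi^0$. The variables $v(s,S_s,Y_s)$ are thus bounded in $L^2(\PP)$. We may replace $\varphi$ by $v$ in \eqref{dual}, because $Y_s$ and $Y_t$ have densities. Letting $s\downarrow t_0$ gives \eqref{gap}.
\end{proof}

\begin{corollary}\label{cor}
Suppose in addition that $f$ is locally H\"older continuous in $x$, uniformly in $u$. Then $v\in C^{1,2}((0,T)\times Q)$, and \eqref{hjb} holds there pointwise.
\end{corollary}

\begin{proof}
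By \eqref{gap} and the Markov property, $v(t,S_t,Y_t)+\int_{t_0}^t\ell\,ds$ is a continuous martingale under $\phi^*$. It is a submartingale under a feedback equal to any constant on a compact neighbourhood of $(t_0,x_0,y_0)$ and to $\phi^0$ elsewhere. Apply optional stopping and It\^o's formula to smooth functions touching $v$ from below in the first case and from above in the second. This shows that $v$ is a viscosity solution of \eqref{hjb}.

The equation is uniformly parabolic on compact subsets of $(0,T)\times Q$. Its coefficients and free terms are H\"older continuous there, uniformly in $u$. Continuous viscosity solutions of such Bellman equations are $C^{1,2}$ in the interior, by the Evans--Krylov theorem and its perturbation theory \cite{Wang}.
\end{proof}

\section{The optimal feedback controller}\label{sec:feedback}

The feedback $\phi^*$ in \eqref{sel} is any Borel selection of
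\begin{equation}\label{argmin}
\operatorname*{arg\,min}_{u\in[a,b]}\Big\{\tfrac12ux^2y\,p_x+\varrho\sigma\sqrt u\,xy\,p_y+\ell(t,x,u)\Big\}.
\end{equation}

\begin{theorem}\label{thm:opt}
Assume {\rm(i)} and $|\varrho|<1$, and fix any initial datum in $[0,T)\times Q_0$.
\begin{enumerate}
\item[\rm(a)] For every Borel selection $\phi^*$ of \eqref{argmin}, the closed loop system has a martingale solution, unique in law, and $u^*_t=\phi^*(t,S_t,Y_t)$ is optimal in {\rm(P)}.
\item[\rm(b)] A control is optimal in {\rm(P)} if and only if, $dt\otimes\PP$-a.e., it belongs to the set \eqref{argmin} evaluated along its own state.
\item[\rm(c)] Problems {\rm(P)} and {\rm(P$_0$)} have the same value.
\end{enumerate}
\end{theorem}

For (c), and again later, we need a criterion for strong solvability. It asks nothing of the feedback at zero variance or at the ends of the time interval.

\begin{lemma}\label{lem:pu}
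Let $\phi$ be a feedback. Suppose that for each compact box $R\subset(t_0,T)\times Q$ there is a Borel function $K\colon R\to[0,\infty]$ in $L^2(R)$ such that
\begin{equation}\label{half}
|\phi(t,x,y)-\phi(t,x',y)|^2\le K(t,x,y)\,|x-x'|,\qquad(t,x,y),\,(t,x',y)\in R .
\end{equation}
Then \eqref{cl} has a pathwise unique strong solution.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:wp} and \cite{YW} it suffices to prove pathwise uniqueness. Let $(S,Y)$ and $(S',Y)$ be solutions with the same noise and initial datum. The continuous local martingale $D=S-S'$ has jointly continuous local times $\Lambda^\xi_t$. We show that $\Lambda^0=0$. Then $|D|$ is a nonnegative local martingale starting at zero, so $D=0$.

Let $\zeta\ge0$ be continuous and supported in a box $R$, and put $\zeta_t=\zeta(t,S_t,Y_t)\zeta(t,S'_t,Y_t)$. By the occupation formula, \eqref{half} and \eqref{kry}, almost surely
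\[
\int_\R\frac{d\xi}{|\xi|}\int_{t_0}^T\zeta_t\,d\Lambda^\xi_t
=\int_{t_0}^T\zeta_t\one_{\{D_t\ne0\}}\frac{d\langle D\rangle_t}{|D_t|}
\le C\int_{t_0}^T\big((1+K)\one_R\big)(t,S_t,Y_t)\,dt<\infty .
\]
The inner integral on the left is continuous in $\xi$, so it vanishes at $\xi=0$. The measure $d\Lambda^0$ has no atoms and is carried by $\{S=S'\}$. Using countably many $\zeta$, we conclude that it is carried by $\{Y=0\}$.

Now stop $D$ and $\Lambda^0$ when $S+S'$ reaches a fixed large level. Tanaka's formula reads $|D|=M+\Lambda^0$, where $M$ is a martingale with $d\langle M\rangle\le CY\,dt$. Let $\eta_1\le\tau_1\le\eta_2\le\dots$ be the successive times at which $Y$ hits $0$ and then $\e$, all capped at $T$. Let $\nu$ be the number of $i$ with $\eta_i<T$. Then
\[
\e\,\E(\nu-1)\le\E\sum_i(Y_{\tau_i}-Y_{\eta_i})\le k\theta T .
\]
The process $\Lambda^0$ grows only on the intervals $[\eta_i,\tau_i]$. By Skorokhod's reflection lemma, its increment on such an interval is at most $\sup_{[\eta_i,\tau_i]}|M-M_{\eta_i}|$. The Cauchy--Schwarz and Doob inequalities give
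\[
(\E\Lambda^0_T)^2\le C\,\E\nu\cdot\E\int_{t_0}^TY_t\one_{\{Y_t\le\e\}}dt
\le C(\e+k\theta T)\int_{t_0}^T\PP(Y_t\le\e)\,dt .
\]
The right side tends to zero with $\e$. Letting the stopping level tend to infinity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
For $t=T$, identity \eqref{gap} says that $J(u)=v(t_0,x_0,y_0)+\E\int_{t_0}^T\Delta\,ds$. Together with Theorem \ref{thm:wp}, this proves (a) and (b).

For (c), take a smooth, locally finite partition of unity $(\zeta_i)_{i\ge1}$ on $(t_0,T)\times Q$, with compact supports $R_i$. For a feedback $\psi$ put
\[
\Delta_\psi=\max\{\Delta(\cdot,u):u\in[a,b],\ |u-\phi^*|\le|\psi-\phi^*|\}.
\]
These functions are dominated by a fixed function in $L^2_{\rm loc}$, and $\Delta_\psi\to0$ a.e.\ when $\psi\to\phi^*$ a.e. So there are smooth feedbacks $\psi_i$ with $C_{R_i}\|\Delta_{\psi_i}\|_{L^2(R_i)}\le2^{-i}\e$. Let $\phi=\sum_i\zeta_i\psi_i$ on $(t_0,T)\times Q$, and $\phi=a$ elsewhere. By Lemma \ref{lem:pu}, $\phi$ defines a control in $\U_0$. On $(t_0,T)\times Q$ we have $\Delta(\cdot,\phi)\le\sum_i\one_{R_i}\Delta_{\psi_i}$. By \eqref{kry} and \eqref{gap}, the cost of this control is at most $v(t_0,x_0,y_0)+\e$.
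\end{proof}

To attain the infimum in (P$_0$) we need a further hypothesis, with exponents $0<\kappa\le1\le r$.
\begin{enumerate}
\item[(ii)] The function $f$ is $C^1$ in $u$. For each compact $I\subset(0,\infty)$ there are $c,C>0$ such that, for $x,x'\in I$ and $a\le u'\le u\le b$,
\[
|f_u(x,u)-f_u(x',u)|\le C|x-x'|^\kappa,\qquad f_u(x,u)-f_u(x,u')\ge c\,(u-u')^r .
\]
\end{enumerate}

\begin{theorem}\label{thm:strong}
Assume $\varrho=0$, {\rm(i)}, and {\rm(ii)} with $r\le2\kappa$. Then, for every initial datum, the closed loop system of $\phi^*$ has a pathwise unique strong solution. The control $u^*$ is the unique solution of {\rm(P$_0$)}, up to $dt\otimes\PP$-null sets.
\end{theorem}

\begin{proof}
We verify \eqref{half}. This condition is unaffected by discounting, so we use the original price variable. All constants below are local. Let
\[
\Gamma(x,z)=\min_{u\in[a,b]}\{\tfrac12uz+f(x,u)\},
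\]
and let $\hat u(x,z)$ be the unique minimizer. If $u=\hat u(x,z)>u'=\hat u(x',z')$, then $f_u(x,u)+z/2\le0\le f_u(x',u')+z'/2$. By (ii),
\begin{equation}\label{uhat}
|\hat u(x,z)-\hat u(x',z')|^r\le C\big(|x-x'|^\kappa+|z-z'|\big).
\end{equation}
Since $f(x,u)=\max_{u'}\int_{u'}^uf_u(x,s)\,ds$ by (i), the functions $f$ and $\Gamma$ are $\kappa$-H\"older in $x$, uniformly in their other argument. Moreover $\Gamma_z=\hat u/2\ge a/2$.

By Corollary \ref{cor}, $\bar v(t,x,y)=v(t,e^{-\mu t}x,y)$ is a $C^{1,2}$ solution of
\begin{equation}\label{orig}
\bar v_t+\mu x\bar v_x+L\bar v+x^2w=0,\qquad w=\Gamma(x,z),\quad z=y\bar v_{xx}.
\end{equation}
In this variable the feedback is $\bar\phi=\hat u(x,z)$. Let a superscript $h$ denote translation by $h$ in either $t$ or $y$, and put $d=(\bar v^h-\bar v)/h$. Subtracting the two equations gives
\[
d_t+\mu xd_x+Ld+\tfrac12c_hx^2y\,d_{xx}=e_h,\qquad c_h=\int_0^1\hat u\big(x,z+\lambda(z^h-z)\big)\,d\lambda .
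\]
Here $e_h=0$ for translation in $t$, and $e_h=k\bar v^h_y-\frac12\sigma^2\bar v^h_{yy}-\frac12c_hx^2\bar v^h_{xx}$ for translation in $y$. On compact sets, $d$ and $e_h$ are uniformly bounded, and the functions $c_h\in[a,b]$ are equicontinuous. The interior $W^{1,2}_2$ estimate for linear parabolic equations with continuous leading coefficients \cite[Chapter VII]{Lieb} bounds $d_x$ and $d_{xy}$ in $L^2_{\rm loc}$, uniformly in $h$. Therefore $\bar v_{tx},\bar v_{yyx}\in L^2_{\rm loc}$, and \eqref{orig} yields $w_x\in L^2_{\rm loc}$.

Let a prime denote evaluation at $(t,x',y)$. Since $\Gamma_z\ge a/2$, we have $|z-z'|\le C(|w-w'|+|x-x'|^\kappa)$. Insert this in \eqref{uhat}. As $2/r\ge2\kappa/r\ge1$ and $w$ is locally bounded, we get on any compact box $R$
\[
|\bar\phi-\bar\phi'|^2\le C\big(|x-x'|+|w-w'|\big)\le C\big(1+\mathcal M(\one_Rw_x)(t,x,y)\big)|x-x'| .
\]
Here $\mathcal M$ is the uncentred maximal operator in $x$. We set its value to $+\infty$ on the null set of lines along which $w$ is not the integral of $w_x$. Since $\mathcal M$ is bounded on $L^2$, \eqref{half} holds. The conclusion follows from Lemma \ref{lem:pu} and Theorem \ref{thm:opt}, because \eqref{argmin} is a single point.
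\end{proof}

The condition $r\le2\kappa$ is sharp, and smoothness together with strict convexity cannot replace it.

\begin{theorem}\label{thm:counter}
Let $g=0$ and $|\varrho|<1$. Each of the following classes contains a function $f$ satisfying {\rm(i)} for which {\rm(P$_0$)} has no solution, whatever the initial datum:
\begin{enumerate}
\item[\rm(a)] the functions satisfying {\rm(ii)}, for any given $0<\kappa\le1\le r$ with $r>2\kappa$;
\item[\rm(b)] the functions in $C^\infty(\R^2)$ which are strictly convex in $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction of $f$.} Fix $\gamma\in(0,\frac12)$, with $\gamma>\kappa/r$ in case (a). The Weierstrass function $w(x)=\sum_{n\ge0}2^{-n\gamma}\cos(2^nx)$ is bounded and $\gamma$-H\"older. Define $\phi$ by $\sqrt\phi=c_1+c_2w$, with $c_1,c_2>0$ chosen so that $\sqrt a\le c_1+c_2w\le\sqrt b$. Mollification at scale $c2^{-j/\gamma}$ gives smooth functions $\phi_j$ with
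\[
|\phi_j-\phi|\le2^{-j},\qquad|\phi_j^{(n)}|\le C_n2^{-j+nj/\gamma}\quad(n\ge1).
\]
Let $\Theta$ be smooth and even, with $\Theta=0$ on $[-1,1]$, $\Theta''>0$ elsewhere, and bounded derivatives of each positive order. Fix an integer $j_0$ with $2^{j_0}(b-a)\le3$, and set
\[
f(x,u)=\sum_{j\ge j_0}\lambda_j2^{-j}\,\Theta\big(2^j(u-\phi_j(x))\big),
\]
where $\lambda_j=2^{-jr}$ in case (a) and $\lambda_j=2^{-j^2}$ in case (b). Then $f(x,\cdot)$ is $C^1$, nonnegative and strictly convex, and it vanishes exactly at $\phi(x)$. In case (b) all the differentiated series converge locally uniformly, so $f$ is smooth.

In case (a), the $j$-th term of $f_u$ is $O(2^{-jr})$ and its $x$-derivative is $O(2^{-jr+j/\gamma})$. Its $\kappa$-H\"older seminorm is thus $O(2^{-j(r-\kappa/\gamma)})$, which is summable. For $u\in[a,b]\setminus\{\phi(x)\}$ choose $j\ge j_0$ with $3\le2^j|u-\phi(x)|<6$. Then $2\le2^j|u-\phi_j(x)|\le7$, so the second $u$-derivative of the $j$-th term is at least $c|u-\phi(x)|^{r-1}$. The other terms are convex, and integration in $u$ gives (ii).

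By Theorems \ref{thm:wp} and \ref{thm:opt}(c), the value of (P$_0$) is zero. A solution of (P$_0$) would therefore satisfy $u=\phi(X)$ a.e., and $X$ would be a strong solution of
\begin{equation}\label{barlow}
dX=\mu X\,dt+\Sigma(X)\sqrt Y\,dW_1,\qquad\Sigma(x)=x\sqrt{\phi(x)} .
\end{equation}
This is a variant of Barlow's equation \cite{Barlow}. Because of the drift and the factor $Y$, we prove directly that it has no strong solution.

\emph{Oscillation of $\Sigma$.} For $x$ in a compact subset of $(0,\infty)$ and small $d\ne0$, there is $\xi$ such that
\begin{equation}\label{osc}
|\xi-x|<C|d|,\qquad|\Sigma(\xi)-\Sigma(\xi-d)|>c|d|^\gamma .
\end{equation}
To see this, choose $n$ with $1\le2^n|d|<2$. Let $\chi$ be a Schwartz function whose Fourier transform is supported in $(\frac12,2)$ and equals $1$ at $1$. Then
\[
\Big|\int\chi(z)\big[w(x-2^{-n}z)-w(x-2^{-n}z-d)\big]dz\Big|=2^{-n\gamma}|\sin(2^{n-1}d)|\ge c|d|^\gamma .
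\]
The bracket is $O(|d|^\gamma)$ uniformly in $z$, so a fixed bounded range of $z$ contributes at least half of this amount. This proves \eqref{osc} for $w$. It follows for $\Sigma$, since $\Sigma(\xi)-\Sigma(\xi-d)=c_2\xi\,[w(\xi)-w(\xi-d)]+O(|d|)$.

\emph{Perturbation of the noise.} Suppose that $X$ is a strong solution. Write $W_1=\varrho W_2+\sqrt{1-\varrho^2}\,W_0$ and $X=\Phi(W_0,W_2)$. With an independent Brownian motion $\tilde W$ and small $\e>0$, put
\[
X'=\Phi(W_0\cos\e+\tilde W\sin\e,\,W_2),\qquad D=X-X' .
\]
The argument of $\Phi$ has the same law for every $\e$. By Lusin's theorem, $D\to0$ uniformly in probability as $\e\to0$. In the filtration $(\F_t)$ of $(W_0,W_2,\tilde W)$, the process $D$ has drift $\mu D$, and
\[
d\langle D\rangle=Y\big[(\Sigma(X)-\Sigma(X'))^2+2(1-\varrho^2)(1-\cos\e)\Sigma(X)\Sigma(X')\big]dt .
\]
This rate is positive a.e., so $D_t\ne0$ a.e.\ by the occupation formula. From now on constants do not depend on $\e$. The discounted processes $X,X'$ are positive supermartingales, so Tanaka's formula bounds the expected local times of $D$ uniformly. Hence
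\begin{equation}\label{up}
\E\int_{t_0}^T\one_{\{|D|\le3h\}}\,d\langle D\rangle\le Ch .
\end{equation}

Fix $T'\in(t_0,T)$ and a compact $\mathcal K\subset Q$. For $t\le T'$ let $A_t=\{(X_t,Y_t)\in\mathcal K,\ h\le|D_t|\le2h\}$. We claim that for small $h$
\begin{equation}\label{low}
\E\Big[\int_t^{t+h^2}\one_{\{|D|\le3h\}}\,d\langle D\rangle\ \Big|\ \F_t\Big]\ge ch^{2+2\gamma}\qquad\text{on }A_t .
\end{equation}
On $A_t$ choose $\xi$ by \eqref{osc} with $x=X_t$ and $d=D_t$. It can be taken rational and $\F_t$-measurable. By H\"older continuity there is a constant $\eta\in(0,1)$ such that $|\Sigma(X_s)-\Sigma(X'_s)|\ge ch^\gamma$ whenever $|X_s-\xi|\le\eta h$ and $|D_s-D_t|\le\eta h$.

Given $\F_t$, the process $h^{-1}(X_{t+h^2s}-X_t)$, $0\le s\le1$, is a Brownian motion with variance parameter $\Sigma(X_t)^2Y_t$, plus an error. Since the coefficients are continuous, the supremum of this error tends to zero in conditional probability as $h\to0$, uniformly on $A_t$. The same holds for the oscillation of $Y$ on $[t,t+h^2]$. So, for small $h$, the event
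\[
\mathcal E=\{|X_s-\xi|\le\eta h\text{ and }Y_s\ge Y_t/2\text{ for all }s\in[t+h^2/2,\,t+h^2]\}
\]
has conditional probability at least a constant $2c_3>0$.

Let $\tau$ be the first time after $t$ at which $|D-D_t|=\eta h$, capped at $t+h^2$. Up to $\tau$ we have $|D|\le3h$, and the accumulated drift of $D$ is $O(h^3)$. If $\PP(\tau<t+h^2\mid\F_t)\ge c_3$, It\^o's isometry shows that the left side of \eqref{low} is at least $c_3(\eta h/2)^2$. Otherwise $\mathcal E\cap\{\tau=t+h^2\}$ has conditional probability at least $c_3$, and on this event the integral is at least $ch^{2+2\gamma}$. This proves \eqref{low}.

Integrating \eqref{low} in $t$ and using \eqref{up}, we find $\int_{t_0}^{T'}\PP(A_t)\,dt\le Ch^{1-2\gamma}$. Since $\gamma<\frac12$ and $D_t\ne0$ a.e., summation over $h=2^{-n}\delta$ gives, for small $\delta$,
\[
\int_{t_0}^{T'}\PP\big((X_t,Y_t)\in\mathcal K,\ |D_t|\le\delta\big)\,dt\le C\delta^{1-2\gamma}.
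\]
Let $\e\to0$ and then $\delta\to0$. We obtain $\int_{t_0}^{T'}\PP((X_t,Y_t)\in\mathcal K)\,dt=0$ for every compact $\mathcal K\subset Q$. This is impossible, because $(X_t,Y_t)\in Q$ a.s.\ for $t>t_0$.
\end{proof}

\begin{remark}
The cost in (b) satisfies hypotheses (i) and (ii) of \cite{BBD}. So under those hypotheses an optimal control adapted to the Brownian filtration need not exist, and martingale solutions cannot be avoided in Theorem \ref{thm:opt}(a).
\end{remark}

\begin{example}
Let $f\equiv0$. Up to the sign of $g$, this is the worst case pricing problem of \cite{FN}, and (i) covers puts, call spreads and butterflies. By Corollary \ref{cor}, $v$ is a classical solution in the interior. If $\varrho=0$, Theorem \ref{thm:opt} shows that the bang-bang feedback
\[
\phi^*=a\,\one_{\{p_x>0\}}+b\,\one_{\{p_x\le0\}}
\]
is optimal, with a closed loop system that is well posed in law. The solvability of that system was left open in \cite[Example 1]{BBD}. If $0<|\varrho|<1$, the same conclusions hold for the following rule. Where $p_x>0$, take for $\sqrt{\phi^*}$ the point of $[\sqrt a,\sqrt b]$ nearest to $-\varrho\sigma p_y/(xp_x)$. Elsewhere take the better of the two endpoints in \eqref{argmin}.
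\end{example}

\section{Concluding comments}

Under (i) and for $|\varrho|<1$, the monotone operator method of \cite{BBD} extends to the whole state space once the variance is weighted by its invariant law. The same energy space contains the conditional tail distribution of every controlled price. This identifies the weak solution with the derivative of the value function, and gives optimality and uniqueness in law for the feedback. For $\varrho=0$, hypothesis (ii) guarantees an optimal control in the Brownian filtration exactly when $r\le2\kappa$. We have not decided whether the optimal closed loop system has a strong solution when $f\equiv0$, nor whether Theorem \ref{thm:strong} extends to $\varrho\ne0$.

\begin{thebibliography}{99}

\bibitem{Barbu19} Barbu, V. ``The dynamic programming equation for a stochastic volatility optimal control problem.'' \emph{Automatica} 107 (2019).

\bibitem{BBD} Barbu, V., C. Benazzoli, and L. Di Persio. ``Feedback optimal controllers for the Heston model.'' arXiv:1703.09944 (2017).

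\bibitem{BBD2} Barbu, V., C. Benazzoli, and L. Di Persio. ``Mild solutions to the dynamic programming equation for stochastic optimal control problems.'' \emph{Automatica} 93 (2018); arXiv:1706.06824.

\bibitem{Barlow} Barlow, M. T. ``One dimensional stochastic differential equations with no strong solution.'' \emph{J. London Math. Soc.} 26 (1982): 335--347.

\bibitem{CJ} Champagnat, N., and P.-E. Jabin. ``Strong solutions to stochastic differential equations with rough coefficients.'' \emph{Ann. Probab.} 46 (2018): 1498--1541.

\bibitem{CIR} Cox, J. C., J. E. Ingersoll, and S. A. Ross. ``A theory of the term structure of interest rates.'' \emph{Econometrica} 53 (1985): 385--407.

\bibitem{DF} Daskalopoulos, P., and P. M. N. Feehan. ``Existence, uniqueness, and global regularity for degenerate elliptic obstacle problems in mathematical finance.'' arXiv:1109.1075 (2011).

\bibitem{DK} Dong, H., and N. V. Krylov. ``Second-order elliptic and parabolic equations with $B(\R^2,VMO)$ coefficients.'' \emph{Trans. Amer. Math. Soc.} 362 (2010); arXiv:0810.2739.

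\bibitem{ENJ} El Karoui, N., D. H. Nguyen, and M. Jeanblanc-Picqu\'e. ``Compactification methods in the control of degenerate diffusions: existence of an optimal control.'' \emph{Stochastics} 20 (1987): 169--219.

\bibitem{FN} Fouque, J.-P., and N. Ning. ``Uncertain volatility models with stochastic bounds.'' arXiv:1702.05036 (2017).

\bibitem{Heston} Heston, S. L. ``A closed-form solution for options with stochastic volatility with applications to bond and currency options.'' \emph{Rev. Financial Studies} 6 (1993): 327--343.

\bibitem{Krylov} Krylov, N. V. \emph{Controlled Diffusion Processes.} Springer, 1980.

\bibitem{Krylov19} Krylov, N. V. ``On diffusion processes with $B(\R^2,VMO)$ coefficients and `good' Green's functions of the corresponding operators.'' arXiv:1902.01885 (2019).

\bibitem{LeGall} Le Gall, J.-F. ``Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles.'' \emph{S\'eminaire de Probabilit\'es XVII}, Springer (1983): 15--31.

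\bibitem{Lieb} Lieberman, G. M. \emph{Second Order Parabolic Differential Equations.} World Scientific, 1996.

\bibitem{Lions} Lions, J.-L. \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires.} Dunod, 1969.

\bibitem{Mus} Mustapha, S. ``Well-posedness of calibrated stochastic volatility models via mutual information.'' arXiv:2612.49511.

\bibitem{Nad} Nadirashvili, N. ``Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators.'' \emph{Ann. Scuola Norm. Sup. Pisa} 24 (1997): 537--549.

\bibitem{SV} Stroock, D. W., and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes.} Springer, 1979.

\bibitem{WZ} Wang, H., and J. Zhang. ``Forward backward SDEs in weak formulation.'' \emph{Math. Control Relat. Fields} 8 (2018): 1021--1049.

\bibitem{Wang} Wang, L. ``On the regularity theory of fully nonlinear parabolic equations: II.'' \emph{Comm. Pure Appl. Math.} 45 (1992): 141--178.

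\bibitem{YW} Yamada, T., and S. Watanabe. ``On the uniqueness of solutions of stochastic differential equations.'' \emph{J. Math. Kyoto Univ.} 11 (1971): 155--167.

\end{thebibliography}
\end{document}
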